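# On distribution-free deconvolution of distribution functions and quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence intervals for a distribution function $F$ and its quantiles, based on observations with additive errors, when nothing is assumed about $F$. For a class of ordinary smooth errors that includes the Laplace law, we determine up to a constant factor the shortest expected length that a valid interval for $F(t_0)$ can have at each individual $F$ and each sample size. It is given by a regularized Christoffel function of the local moments of $F$. One interval attains this length at all $F$ simultaneously, with no logarithmic loss. An analogous result holds for quantiles. For one-sided bounds such adaptation is impossible, and its price is of exact order $\sqrt{\ln\ln n}$.

## 1. Introduction

Suppose that we observe
$$Y_j=X_j+\zeta_j,\qquad j=1,\dots,n,$$
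where all variables on the right are independent, the $X_j$ have an unknown distribution $F$, and the $\zeta_j$ have a known density $f_\zeta$. We want a confidence interval for $F(t_0)$.

Let $0<\epsilon\le 0.1$. An interval $I=I(Y_1,\dots,Y_n)$ is called *honest* if $\mathrm P_G\{G(t_0)\in I\}\ge1-\epsilon$ for every probability distribution $G$ on $\mathbb R$. Following Cai, Low and Xia [3], we measure the difficulty of the problem at $F$ by
$$\mathrm{Len}^*(F):=\inf\{\mathrm E_F|I|:\ I\text{ is honest}\}.$$
The interval in this infimum may be tailored to $F$. An honest interval is *locally optimal* if $\mathrm E_F|I|\le C\,\mathrm{Len}^*(F)$ for all $F$, with $C$ independent of $F$, $t_0$, $n$ and $\epsilon$.

Deconvolution of distribution functions has been studied mostly over smoothness classes [7, 10]. Dattner, Goldenshluger and Juditsky [4] obtained minimax rates over Sobolev balls without tail conditions, and an estimator that adapts up to a $\ln\ln n$-factor. Building on [6, 12], they also expressed the minimax risk over a given convex class, in a discretized model, through the worst-case Hellinger modulus of continuity. Quantiles and confidence bands are treated under smoothness conditions in [5] and [1]. The recent paper [14] dispenses with a density, and derives rates, not necessarily optimal, under local regularity and tail conditions.

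Honest intervals cannot adapt to unknown smoothness [13], but they can exploit shape constraints. For directly observed monotone or convex regression functions, [3] constructs intervals that are optimal at every function. This is the closest predecessor of our work. For mixtures, honest intervals are constructed in [11] and multiscale confidence statements in [17]. Local Hellinger moduli give lower bounds in ill-posed problems [9] and are attained in location estimation [20]. We know of no earlier evaluation of $\mathrm{Len}^*(F)$ at an arbitrary $F$ in deconvolution.

The paper [4] asks which assumptions on $F$ are needed for optimal deconvolution. Here we remove all of them. How accurately do the data determine $F(t_0)$ for a given $F$? Can a procedure that knows nothing about $F$ achieve and certify this accuracy? We obtain three results.

First, we give a formula for the order of $\mathrm{Len}^*(F)$ and construct a locally optimal interval. Apart from a binomial term, $\mathrm{Len}^*(F)$ is the size of the largest atom that can be placed at $t_0$ without being detected. This is a statistical counterpart of the Chebyshev–Markov–Stieltjes inequalities. When the errors have order $\beta>5/2$, the procedure selects a polynomial from the data as well as a bandwidth, and this can gain a power of $n$.

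Second, we construct an honest interval for a quantile that is optimal at every $F$, up to constant factors in the length and the sample size.

Third, we show that one-sided bounds cannot be locally optimal. The least possible loss is of order $\sqrt{\ln\ln n}$.

Section 2 treats intervals for $F(t_0)$, and Section 3 treats quantiles and one-sided bounds. Examples are given in Section 4 and proofs in Section 5.

## 2. Locally optimal intervals

### 2.1. Notation

By translation we take $t_0=0$. For a finite measure $G$ we write $G(t)=G((-\infty,t])$ and $p_G=G*f_\zeta$. The Fourier transform is $\hat u(\omega)=\int e^{i\omega x}u(x)\,dx$, and the norm of the Sobolev space $H^\gamma$ is given by
$$\|u\|_\gamma^2=\frac1{2\pi}\int|\hat u(\omega)|^2(1+\omega^2)^\gamma\,d\omega .$$
Let $\Pi_k$ be the space of real polynomials of degree at most $k$. We identify $q\in\Pi_k$ with its vector of coefficients, whose Euclidean norm is $|q|$. Put
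$$g=\mathbf 1_{(-\infty,0]},\qquad K=[-3,3],\qquad \mathcal H=\{1,\tfrac12,\tfrac14,\dots\},\qquad u_{t,h}(x)=u\big((x-t)/h\big).$$
Fix a $C^\infty$ function $w$ with $\mathbf 1_{[-1/2,1/2]}\le w\le\mathbf 1_{[-1,1]}$. Unless stated otherwise, positive constants $c,C,C_1,\dots$ depend only on $f_\zeta$ and $w$.

Except in Proposition 2.1, we assume the following for some $b>0$, $\beta>1/2$ and $C_\zeta$.

**(E1)** $\mathrm Ee^{b|\zeta|}<\infty$, and $C_\zeta^{-1}\le(1+|z|)^\beta|\hat f_\zeta(z)|\le C_\zeta$ whenever $|\Im z|\le b$.

**(E2)** For all $x,y$,
$$f_\zeta(x+y)\le C_\zeta e^{2b|y|}f_\zeta(x),\qquad \mathrm P\{\zeta\le x\}\wedge\mathrm P\{\zeta>x\}\le C_\zeta f_\zeta(x).$$

**(E3)** The number $s:=\beta-1/2$ satisfies $2k<s<2k+2$ for an integer $k\ge0$.

Conditions (E1) and (E2) describe ordinary smooth errors with a bounded density and exponential tails. They hold for the Laplace law ($\beta=2$) and for sums of independent Laplace variables. They also hold for the symmetrized Gamma laws $\hat f_\zeta(z)=(1+z^2)^{-\beta/2}$, $\beta>1$, with $b=3/4$. Condition (E3) defines $k$ and excludes only $\beta=5/2,9/2,\dots$.

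### 2.2. The shortest length at a given distribution

For $q\in\Pi_k$ let $M_{t,h}(q)=\int(q^2w)_{t,h}\,dF$. The matrix of this quadratic form, also denoted $M_{t,h}$, is the Hankel matrix of the local moments $\int(x^iw)_{t,h}\,dF$, $0\le i\le 2k$. For $\eta>0$ define
$$\Lambda(t,\eta):=\inf_{h\in\mathcal H}\ \min_{q\in\Pi_k,\ q(0)=1}\big\{M_{t,h}(q)+\eta h^{-s}|q|^2\big\}
=\inf_{h\in\mathcal H}\frac1{[(M_{t,h}+\eta h^{-s}\mathrm{Id})^{-1}]_{00}}. \tag{1}$$
The inner minimum is a regularized Christoffel function; cf. [16, 19]. Note that $\Lambda(t,\eta)\ge\eta$ and $\Lambda(t,a\eta)\le (1\vee a)\Lambda(t,\eta)$.

Put $\varrho(G)=\int_{-1}^1p_G$ and $\varrho=\varrho(F)$. For $N\ge1$ let
$$\eta_N=\sqrt{\frac{\varrho+1/N}{N}},\qquad \varphi_N(F)=\sqrt{\frac{F(0)(1-F(0))}{N}}+\Lambda(0,\eta_N).$$
Finally, let $\chi^2(F,G)=\int(p_F-p_G)^2/p_G$, and define the local modulus
$$\Omega_N(F)=\sup\{|G(0)-F(0)|:\ \chi^2(F,G)\le1/N\},$$
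where $G$ ranges over probability distributions. The effective sample size is $N_*=1\vee\big(n/\ln(1/\epsilon)\big)$.

**Theorem 2.1.** *For all $F$, $n$ and $\epsilon$,*
$$\mathrm{Len}^*(F)\ge c\,\Omega_{N_*}(F)\ge c'\varphi_{N_*}(F).$$

### 2.3. Adaptive interval

#### 2.3.1. Interval construction

For a $C^\infty$ function $u$ supported in $K$, define $Du$ by $\widehat{Du}(\omega)=\hat u(\omega)/\hat f_\zeta(-\omega)$. Then $\mathrm E_FDu(Y)=\int u\,dF$. For the smooth step $g_1=g(1-w)$ put
$$\Phi(y)=-\int_y^\infty Dg_1'(z)\,dz,\qquad S=\int g_1\,dF=\mathrm E_F\Phi(Y).$$

We use the classical Markov–Stieltjes polynomials. Write $q\in\Pi_k$ with $q(0)=1$ as $\prod(1-z_ix)$, and put $\bar q(x)=\prod(1-x\Re z_i)$, so that $|\bar q(x)|\le|q(x)|$ on $\mathbb R$. Let $P_+$ be the polynomial of degree at most $2\deg\bar q$ such that $P_+(0)=1$ and $P_+-g$ vanishes at the zeros of $\bar q^2$, counted with multiplicity. Let $P_-=P_+-\bar q^2$. Then, on $\mathbb R$,
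$$P_-\le\mathbf 1_{(-\infty,0)}\le g\le P_+,\qquad P_+-P_-\le q^2. \tag{2}$$
For simple zeros see [19, Section 3.411]; multiple zeros follow by continuity. For $|t|\le2$ and $h\in\mathcal H$ set
$$u_\pm=(g_1+P_\pm w)_{t,h}-g_1. \tag{3}$$
These functions are smooth and supported in $K$.

Let $B$ be the least odd integer with $B\ge24\ln(1/\epsilon)$, and let $N=\lfloor n/(2B)\rfloor$. If $N=0$, take $\tilde I=[0,1]$. Otherwise form two disjoint subsamples, each consisting of $B$ blocks of size $N$. Let $\mathrm{Med}_l[\xi]$ be the median of the block averages of $\xi(Y_j)$ in subsample $l$, as in [15].

*Step 1.* Put $\hat\varrho=\mathrm{Med}_1[\mathbf 1_{[-1,1]}]$, $\hat v=\mathrm{Med}_1[g]\wedge(1-\mathrm{Med}_1[g])$, and
$$\hat\eta=\sqrt{(\hat\varrho+1/N)/N},\qquad\hat\kappa=\sqrt{(\hat v+1/N)/N}.$$

*Step 2.* For $h\in\mathcal H_N:=\{h\in\mathcal H:h^{-s}\le N\}$, estimate the entries of $M_{t,h}$ by $\mathrm{Med}_1[D(x^iw)_{t,h}]$. Let $\hat M_{t,h}$ be the positive semidefinite matrix nearest to the result in Frobenius norm. Choose $(\hat h,\hat q)$ to minimize
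$$\hat M_{t,h}(q)+\hat\eta h^{-s}|q|^2,\qquad h\in\mathcal H_N,\quad q\in\Pi_k,\quad q(0)=1,$$
taking the largest $h$ in case of ties.

*Step 3.* With $u_\pm$ built from $(\hat h,\hat q)$, put
$$V_\pm(t)=\mathrm{Med}_2[Du_\pm]\pm C_1\hat\eta\,\hat h^{-s}|\hat q|^2. \tag{4}$$
The interval $\tilde I$ has endpoints $\mathrm{Med}_2[\Phi]+V_\pm(0)\pm C_2(\hat\eta+\hat\kappa)$. The constants $C_1,C_2$ are chosen in Section 5.3. Values $t\ne0$ will be needed for quantiles.

#### 2.3.2. Oracle inequality

**Theorem 2.2.** *The interval $\tilde I$ is honest. For all $F$, $n$ and $\epsilon$, with $r=2\ln(1/\epsilon)$,*
$$\Big\{\mathrm E_F\max_{\theta\in\tilde I}|\theta-F(0)|^r\Big\}^{1/r}\le C\varphi_{N_*}(F).$$
*Consequently $\tilde I$ is locally optimal, and, uniformly in $F$, $n$ and $\epsilon$,*
$$\mathrm E_F|\tilde I|\asymp\mathrm{Len}^*(F)\asymp\Omega_{N_*}(F)\asymp\varphi_{N_*}(F).$$

Gamma errors violate (E2). For them the construction is optimal in order at every $F$ with $F(0-)>0$, with a constant that depends on $F$.

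**Proposition 2.1.** *Let $\zeta$ have a Gamma law whose shape $\beta\ge1$ satisfies (E3), and construct $\tilde I$ with $\hat\eta=\hat\kappa=N^{-1/2}$. Then $\tilde I$ is honest. If $d\in(0,1]$ and $p_F(-d)>0$, then $\mathrm E_F|\tilde I|\le C(d)\,p_F(-d)^{-1/2}\,\mathrm{Len}^*(F)$.*

**Remarks.** (1) The midpoint of $\tilde I$ has root mean squared error at most $C\varphi_{N_*}(F)$. Its error obeys such a bound with probability $1-\epsilon$ as well.

(2) Let $H^2=\int(\sqrt{p_F}-\sqrt{p_G})^2$. Since $\chi^2(F,\frac{F+G}2)\le H^2\le\chi^2(F,G)$, the quantity $\Omega_N$ is equivalent to the local Hellinger modulus. Thus the modulus that governs the worst case in [4, 6, 12] is attained here at each $F$ separately.

(3) Step 2 compares about $\ln n$ bandwidths without a penalty for their number. This is possible because each eigenvalue of $M_{t,h}$ crosses the noise level $\eta h^{-s}$ at most once as $h$ varies, and does so at geometric speed.

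(4) We have not optimized the constants. The values of $\beta$ excluded by (E3), unbounded error densities and supersmooth errors are not covered.

## 3. Quantiles and one-sided bounds

### 3.1. Quantiles

Fix $\tau\in(0,1)$. Constants in this subsection and in Section 5.4 may depend on $\tau$. A point $t$ is a $\tau$-quantile of a finite measure $G$ if $G(t-)\le\tau\le G(t)$. An interval is now called honest if, under every distribution, it contains all $\tau$-quantiles with probability at least $1-\epsilon$. For $N>0$ let
$$\ell_N(F)=\operatorname{diam}\{t:\ t\text{ is a $\tau$-quantile of a distribution $G$ with }\chi^2(F,G)\le1/N\}.$$

Let $B$ be the least odd integer with $B\ge C_3\ln(1/\epsilon)$, let $N=\lfloor n/(3B)\rfloor$, and form three subsamples of size $BN$. If $N<C_4$, take $\tilde J=\mathbb R$. Here $C_3,C_4$ are sufficiently large. Otherwise the right endpoint of $\tilde J$ is found as follows.

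*Coarse stage.* Let $\hat S(a)$ be the average of $\Phi(Y_j-a)$ over the third subsample. It is continuous in $a$, with limits $0$ and $1$. Put $\kappa_0=N^{-1/2}\int|\Phi'|$, and move the origin to the least solution of $\hat S(a)=\tau+2\kappa_0$.

*Fine stage.* Compute $V_\pm(t)$ from the first two subsamples, and let $J_0=[-2,1]$. Given $J_j$, divide it into four equal parts.

- If $V_->0$ on more than half of the third part, in Lebesgue measure, remove the fourth part.
- Otherwise, if $V_+<0$ on more than half of the second part, remove the first part.
- Otherwise stop.

The closed interval that remains after a removal is $J_{j+1}$. The right endpoint of $\tilde J$ is that of $\bigcap_jJ_j$, in the original coordinates. The left endpoint is obtained likewise, from the level $\tau-2\kappa_0$ and the left end of $\bigcap_jJ_j$.

**Theorem 3.1.** *For every $F$, with probability at least $1-\epsilon$, the interval $\tilde J$ contains all $\tau$-quantiles of $F$ and*
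$$|\tilde J|\le C\,\ell_{cN_*}(F).$$
*Conversely, every honest interval $J$ satisfies $\mathrm P_F\{|J|\ge\ell_{5N_*}(F)\}\ge1/5$ at every $F$.*

### 3.2. One-sided bounds

A statistic $U$ is an honest upper bound if $\mathrm P_G\{G(0)\le U\}\ge1-\epsilon$ for all $G$. Put $e(U,F)=\mathrm E_F(U-F(0))_+$, and let $e^*(F)$ be its infimum over honest $U$.

**Theorem 3.2.** *For fixed $\epsilon$ and $n\to\infty$,*
$$\inf_{U\ \mathrm{honest}}\ \ \sup_{F:\ 1/4\le F(0)\le3/4}\ \frac{e(U,F)}{e^*(F)}\asymp\sqrt{\ln\ln n}.$$

## 4. Examples

(i) Suppose $F([-h,h])\le Lh^\gamma$ for $h\le1$. Taking $q=1$ in (1) gives $\varphi_N\le C(L,\gamma)N^{-\gamma/(2\gamma+2\beta-1)}$. A Sobolev ball of densities with smoothness $0<\alpha<1/2$ satisfies this condition with $\gamma=\alpha+1/2$. On these balls the midpoint of $\tilde I$ therefore attains the rate $N_*^{-(2\alpha+1)/(4\alpha+4\beta)}$ of [4] adaptively, without the $\ln\ln n$-factor.

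(ii) If $F$ has a positive continuous density near $0$, then $M_{0,h}\asymp h\,\mathrm{Id}$ for small $h$. Hence $\varphi_N\asymp N^{-1/(2\beta+1)}$, however smooth the density is.

(iii) Let $F$ be uniform on $\{a,2a,\dots,ja\}$, where $j$ is fixed and $0<ja\le1/2$. Then
$$\varphi_N\asymp1\wedge N^{-1/2}a^{-\min(2j,s)}.$$
For the upper bound take $h=1$ and $q(x)=\prod_{i\le j}(1-x/(ia))$ if $j\le k$. If $j>k$, take $q=1$ and $a/2<h\le a$.

For the lower bound, bandwidths $h<2ja$ cost at least $c\eta_Na^{-s}$. If $h\ge2ja$ and $M_{0,h}(q)$ is below a small constant, the $j$th difference of $q$ at $0$ with step $a/h$ is at least $1/2$ in absolute value. This forces $j\le k$ and $|q|\ge c(h/a)^j$.

The usual bias–variance bound, which corresponds to $q=1$, has order $1\wedge N^{-1/2}a^{-s}$. For $\beta>5/2$, $j=1$ and $a=N^{-1/(2s)}$ it does not tend to zero, whereas $\varphi_N\asymp N^{-1/2+1/s}$.

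## 5. Proofs

Section 5.1 collects preliminary bounds. Section 5.2 identifies $\Lambda$ with the largest undetectable atom, and Section 5.3 analyzes the selection rule. The last two subsections prove the results of Section 3.

Throughout, $\mathcal N(\eta)$ is the convex set of finite signed measures $\nu$ on $K$ with $F+\nu\ge0$ and $\|\nu\|_{-\beta}\le\eta$. For such $\nu$ we have $|\nu(\mathbb R)|+|\int g_1d\nu|\le C\eta$. Since $\beta>1/2$, the map $x\mapsto\delta_x$ is continuous into $H^{-\beta}$.

### 5.1. Preliminary bounds

**Lemma 5.1.** *Let $u$ be a smooth function and $\nu$ a finite signed measure, both supported in $K$.*

1. *$\mathrm E_F(Du)^2(Y)\le C\varrho\|u\|_\beta^2$.*
2. *$\Phi'$ is integrable, $\Phi(-\infty)=1$, and $\mathrm E_F(\Phi-g)^2(Y)\le C\varrho$.*
3. *$\int(\nu*f_\zeta)^2/p_G\le C\|\nu\|_{-\beta}^2/\varrho(G)$ for every nonzero finite measure $G\ge0$.*
4. *$F([-1,1])+\mathrm P_F\{g(X)\ne g(Y)\}\le C\varrho$.*

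*Proof.* By (E2), $c\varrho(G)e^{-2b|y|}\le p_G(y)\le C\varrho(G)e^{2b|y|}$. By (E1) and Plancherel's identity on the lines $\Im z=\pm b$,
$$\|e^{\pm by}Du\|_0\le C\|e^{\pm bx}u\|_\beta\le C\|u\|_\beta,\qquad
\|e^{\pm by}(\nu*f_\zeta)\|_0\le C\|e^{\pm bx}\nu\|_{-\beta}\le C\|\nu\|_{-\beta}. \tag{5}$$
Here we used that multiplication by a smooth compactly supported function is bounded on every $H^\gamma$. This proves parts 1 and 3.

By (5), $\Phi'=Dg_1'$ is integrable, and its integral is $-1$. So $|\Phi-g|(y)$ is at most the integral of $|\Phi'|$ over the half-line from $y$ pointing away from $0$. Minkowski's inequality gives $\|e^{b|y|}(\Phi-g)\|_0\le b^{-1}\|e^{b|y|}\Phi'\|_0$, which proves part 2.

Finally, (E2) implies that $f_\zeta$ is bounded below on $[-2,2]$ and that $\mathrm P\{g(x+\zeta)\ne g(x)\}\le Cf_\zeta(-x)$. Integration with respect to $F$ gives part 4. ∎

**Lemma 5.2.** *There is $C_0$ with the following property. Let $\nu\in\mathcal N(\eta_N)$ and $\bar G=F+\nu+C_0N^{-1}\delta_0$. If a probability distribution $G$ satisfies $|dG/d\bar G-1|\le x\le1/2$, then $\chi^2(F,G)\le C(1/N+x^2)$.*

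*Proof.* By (5), $|\int_{-1}^1\nu*f_\zeta|\le C\eta_N\le\varrho/2+C'/N$. Hence $\varrho(\bar G)\ge(\varrho+1/N)/2$ if $C_0$ is large. Also $\|\bar G-F\|_{-\beta}\le C\eta_N$, so Lemma 5.1 gives $\int(p_{\bar G}-p_F)^2/p_{\bar G}\le C/N$. It remains to use $|p_G-p_{\bar G}|\le xp_{\bar G}$. ∎

Since $|\bar G(\mathbb R)-1|\le CN^{-1/2}$, the distribution $G_\nu:=\bar G/\bar G(\mathbb R)$ satisfies $\chi^2(F,G_\nu)\le C/N$ once $N$ exceeds a constant.

**Lemma 5.3.** *Let $u\in H^\beta$ and $\alpha=(s\wedge1)/2$. On any interval of length $2r$ one can write $u=Q+\rho$, where $Q\in\Pi_{2k+1}$ and*
$$|\rho^{(j)}|\le C\|u\|_\beta r^{s-j}\quad(0\le j\le2k),\qquad|\rho(x)-\rho(y)|\le C\|u\|_\beta r^{s-\alpha}|x-y|^\alpha.$$

*Proof.* Split $\hat u$ at $|\omega|=1/r$. By the Cauchy–Schwarz inequality, the high-frequency part satisfies these bounds because $2k<s$ and $\alpha<s$. The derivative of order $2k+2$ of the low-frequency part is at most $C\|u\|_\beta r^{s-2k-2}$ in absolute value, because $s<2k+2$. Let $Q$ be the Taylor polynomial of the low-frequency part at the midpoint. ∎

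### 5.2. Proof of Theorem 2.1

**Lemma 5.4.** *Let $A\subset K$ be compact and nonempty, and let*
$$a=\inf\Big\{\int_Ku\,dF+\eta\|u\|_\beta:\ u\in H^\beta,\ u\ge\mathbf 1_A\text{ on }K\Big\}.$$
*Then $(F+\nu)(A)\ge a$ for some $\nu\in\mathcal N(\eta)$.*

*Proof.* The positive measures $G$ on $K$ with $G(A)\ge a$ form a convex set $\mathcal K$. It is closed in $H^{-\beta}$, since convergence in that space implies weak convergence of such measures. Suppose that its distance from $F|_K$ exceeds $\eta$. By separation, some $u$ with $\|u\|_\beta=1$ satisfies
$$\int_Ku\,dF+\eta<\inf_{G\in\mathcal K}\int u\,dG .$$
The infimum is then finite, so $u\ge0$ on $K$, and it equals $a\min_Au$. Dividing by $\min_Au>0$ contradicts the definition of $a$. ∎

The next lemma reduces this dual problem to one bandwidth and one polynomial. It approximates $u$ with a *relative* error, which is why it applies to every $F$. Helly's theorem is used in a related way for nonnegative interpolation in [8].

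**Lemma 5.5.** *Let $\gamma\in\{0,1\}$ and $u\in H^\beta$. Suppose that $u(0)\ge1$ and $u\ge\gamma g$ on $[-1,1]$. Then there are $h\in\mathcal H$, $h\le1/2$, and $P\in\Pi_{2k}$ such that $|P|\le Ch^s\|u\|_\beta$ and*
$$|P(x)-u(hx)|\le\tfrac{1+\gamma}2\big(u(hx)-\gamma g(x)\big),\qquad|x|\le2.$$

*Proof.* Put $m=2k$, $E=\|u\|_\beta$, $c_0=1/(10(m+1))$ and $\mu_R=\max_{[-R,R]}u$.

*Choice of the scale.* Let $A$ be a large power of two and $R\le1/A$. Apply Lemma 5.3 on $[-AR,AR]$ and write $Q=\sum_{j\le m+1}a_j(x/R)^j$. Bounding $Q$ on $[-R,R]$ gives $|a_j|\le C(\mu_R+E(AR)^s)$. Since $m+1$ is odd and $u(\pm AR)\ge0$,
$$|a_{m+1}|A^{m+1}\le CA^m\big(\mu_R+E(AR)^s\big).$$
Therefore
$$(2R)^m\operatorname*{osc}_{[-R,R]}u^{(m)}\le C\mu_R/A+CE(AR)^s .$$
Fix $A$, and then $L$, so large that the right side is at most $c_0\mu_R$ whenever $\mu_R\ge LER^s$. The latter inequality holds for small $R$, because $\mu_R\ge1$. Take the largest dyadic $R\le1/A$ for which it holds. Then also $\mu_R\le CER^s$, by maximality or, if $R=1/A$, by the Sobolev embedding. Put $h=R/2$.

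Replace $u(x)$ by $u(2Rx)/\mu_R$ on $[-\frac12,\frac12]$. Now $\max u=1$, $\operatorname{osc}u^{(m)}\le c_0$, and $v:=u-\gamma'g\ge0$ with $\gamma'=\gamma/\mu_R$. It suffices to find $P\in\Pi_m$ with $|P-u|\le\frac{1+\gamma}2v$ on this interval. Such a $P$ is bounded by $2$ there, so rescaling gives the bound on its coefficients.

*Reduction to $m+2$ points.* Each point imposes a closed convex constraint on $P\in\mathbb R^{m+1}$, and any $m+1$ of these constraints define a compact set. By Helly's theorem it suffices to satisfy them at arbitrary points $x_0<\dots<x_{m+1}$.

Write $f_j=f[x_0,\dots,x_j]$ for the divided differences of a function $f$. Values at these points come from a member of $\Pi_m$ exactly when their divided difference of order $m+1$ vanishes. So we must show that
$$|u_{m+1}|\le\tfrac{1+\gamma}2\,\Sigma,\qquad\Sigma:=\sum_i\frac{v(x_i)}{\prod_{l\ne i}|x_i-x_l|}. \tag{6}$$

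*Proof of (6).* Let $d=x_{m+1}-x_0\le1$. The explicit formula for divided differences gives $|v_{m+1}|\le\Sigma$, and $|v_j|\le d\Sigma$ for $j\le m$. The bound on $\operatorname{osc}u^{(m)}$ and Newton's interpolation formula give
$$d|u_{m+1}|\le c_0,\qquad1=\max u\le\sum_{j\le m}|u_j|+c_0. \tag{7}$$
If $\gamma=1$ and all $x_i\le0$, then $u_{m+1}=v_{m+1}$ and (6) holds. In all other cases we claim that
$$\gamma'|g_j|\le d\gamma'|g_{m+1}|,\qquad j\le m. \tag{8}$$
This is trivial if $\gamma=0$ or all $x_i>0$.

Otherwise, note that a divided difference of $g$ with $l\ge1$ positive nodes and at least one nonpositive node has sign $(-1)^l$. This follows by induction from the recursion for divided differences, in which no cancellation then occurs. For such nodes $y_0<\dots<y_j$,
$$(y_j-y_0)\,|g[y_0,\dots,y_j]|=|g[y_1,\dots,y_j]|+|g[y_0,\dots,y_{j-1}]| .$$
This proves (8) when $x_j>0$. It also gives $|g_{m+1}|\ge d^{-m-1}$, which covers $j=0$. For the remaining $j$ we have $g_j=0$.

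By (7) and (8), $\gamma'|g_j|\le d|u_{m+1}|+d|v_{m+1}|\le c_0+d\Sigma$. Thus $|u_j|\le c_0+2d\Sigma$ for $j\le m$. The second part of (7) now gives $d\Sigma\ge4c_0$, and the first gives $|u_{m+1}|\le\Sigma/4$. ∎

**Lemma 5.6.** *Let $|t|\le2$ and $\eta>0$.*

*(a) Some $\nu\in\mathcal N(\eta)$ satisfies $(F+\nu)(\{t\})\ge c\Lambda(t,\eta)$.*

*(b) The functions (3) satisfy $\|u_\pm\|_\beta\le Ch^{-s}|q|^2$ and $|\int u_\pm dF-(F(t)-S)|\le M_{t,h}(q)$. For $G=F+\nu$ with $\nu\in\mathcal N(\eta)$,*
$$\int u_-dF-C\eta h^{-s}|q|^2\le G(t-)-S\le G(t)-S\le\int u_+dF+C\eta h^{-s}|q|^2 .$$
*In particular, $G(t-)$ and $G(t)$ lie within $C\Lambda(t,\eta)$ of $F(t)$.*

*Proof.* (a) Let $u\ge\mathbf 1_{\{t\}}$ on $K$, and apply Lemma 5.5 with $\gamma=0$ to $u(t+\cdot)$. Then $\frac12u(t+hx)\le P(x)\le\frac32u(t+hx)$ on $[-2,2]$. By Lukács' theorem [19, Section 1.21], a polynomial $P\in\Pi_{2k}$ that is nonnegative on $[-2,2]$ equals $q_1^2+(1-x^2/4)q_2^2$ with $q_1,q_2\in\Pi_k$.

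One of the two satisfies $q_i(0)^2\ge1/4$. For $q=q_i/q_i(0)$ we obtain $q^2(x)\le\frac{16}3P(x)\le8u(t+hx)$ on $[-1,1]$, and hence $|q|^2\le C|P|\le Ch^s\|u\|_\beta$. Therefore $\Lambda(t,\eta)\le C(\int_Ku\,dF+\eta\|u\|_\beta)$, and Lemma 5.4 applies.

(b) By (2), $|P_\pm|\le C|q|^2$. We have $\|f_{t,h}\|_\beta\le h^{-s}\|f\|_\beta$ for $h\le1$. Telescoping over dyadic scales gives $\|(g_1)_{t,h}-g_1\|_\beta\le Ch^{-s}$, and the norm bound follows. Again by (2),
$$u_-+g_1\le\mathbf 1_{(-\infty,t)}\le\mathbf 1_{(-\infty,t]}\le u_++g_1,\qquad u_+-u_-\le(q^2w)_{t,h}.$$
Integrate with respect to $F$ and $G$. ∎

*Proof of Theorem 2.1.* By the Cauchy–Schwarz inequality, $\mathrm P_F(A)^2\le\mathrm P_G(A)(1+\chi^2(F,G))^n$ for every event $A$. Hence
$$\chi^2(F,G)\le\frac1{5N_*},\quad\mathrm P_G(A)\le\epsilon\quad\Longrightarrow\quad\mathrm P_F(A)\le\epsilon^{2/5}\le0.4. \tag{9}$$
For such $G$, an honest interval contains both $F(0)$ and $G(0)$ with $\mathrm P_F$-probability at least $1/2$. Convexity of $\chi^2(F,\cdot)$ gives $\Omega_{aN}\ge\Omega_N/a$ for $a\ge1$. This proves the first inequality.

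Since also $\varphi_{aN}\ge\varphi_N/a$, it suffices to prove $\Omega_N\ge c\varphi_N$ for $N$ larger than a constant. By Lemma 5.6(a), there is $\nu\in\mathcal N(\eta_N/2)$ such that $F+\nu$ has an atom $\lambda\ge c\Lambda(0,\eta_N)$ at $0$. For small $x>0$, the measure $\nu'=\nu+\lambda(\delta_x-\delta_0)$ belongs to $\mathcal N(\eta_N)$. As $G_\nu(0)-G_{\nu'}(0)\ge\lambda/2$, Lemma 5.2 gives $\Omega_N\ge c\Lambda(0,\eta_N)$.

Let $\theta=F(0)$. If $N\theta(1-\theta)<4$, the first term of $\varphi_N$ is at most $2/N\le2\Lambda(0,\eta_N)$. Otherwise take
$$dG=\Big(1+\frac{g-\theta}{\sqrt{N\theta(1-\theta)}}\Big)dF. \tag{10}$$
Then $G(0)-\theta=\sqrt{\theta(1-\theta)/N}$. Moreover $\chi^2(F,G)\le2/N$, because convolution does not increase the divergence. ∎

### 5.3. Proofs of Theorem 2.2 and Proposition 2.1

If $\operatorname{var}\xi(Y)\le\sigma^2$, call $Z=\sqrt N\,|\mathrm{Med}_l[\xi]-\mathrm E\xi(Y)|/\sigma$ a *standardized error*. The event $Z>z$ requires at least half of the block averages to deviate by that much. Chebyshev's inequality therefore gives $\mathrm P\{Z>z\}\le(2/z)^B$, so that
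$$\mathrm P\{Z>4\}\le2^{-B},\qquad\|Z\|_{L_{B/2}}\le4. \tag{11}$$
For example, $|\hat\varrho-\varrho|\le Z_0\sqrt{\varrho/N}$, which implies $\varrho\le2\hat\varrho+Z_0^2/N$. It follows that
$$T:=\max(\hat\eta/\eta_N,\ \eta_N/\hat\eta)\le2+Z_0. \tag{12}$$

**Lemma 5.7.** *Let $M,\hat M$ be positive semidefinite matrices with $\|\hat M-M\|\le z$. Let $a$ be the least eigenvalue of $M$ in $[1,\infty)$, with $a=\infty$ if there is none. Then*
$$M+\mathrm{Id}\preceq(4+2z^2/a)(\hat M+\mathrm{Id}).$$

*Proof.* Given $q$, let $y$ be its projection onto the eigenspaces of $M$ with eigenvalues at least $1$. Put $\lambda^2=y^TMy=y^TMq$. Then $|y|\le\lambda/\sqrt a$ and $y^T\hat My\le\lambda^2(1+z/a)$. Hence
$$\lambda^2\le y^T\hat Mq+z|y||q|\le\lambda\sqrt{1+z/a}\,\sqrt{q^T\hat Mq}+\lambda z|q|/\sqrt a .$$
Thus $\lambda^2\le(1+z/a+z^2/a)(q^T\hat Mq+|q|^2)$. Now use $q^TMq\le\lambda^2+|q|^2$ and $z/a\le1+z^2/a$. ∎

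**Lemma 5.8.** *Let $|t|\le2$, let $B\ge24$ be odd, and let $C_1$ be sufficiently large.*

*(a) With probability at least $1-3\cdot2^{-B}$, all $G=F+\nu$ with $\nu\in\mathcal N(\eta_N)$ satisfy*
$$V_-(t)\le G(t-)-S\le G(t)-S\le V_+(t).$$

*(b) $\|V_\pm(t)-(F(t)-S)\|_{L_{B/12}}\le C\Lambda(t,\eta_N)$.*

*Proof.* Put $\sigma_h=\eta_Nh^{-s}$ and omit the index $t$. Given the first subsample, Lemmas 5.1 and 5.6(b) bound the errors of $\mathrm{Med}_2[Du_\pm]$ by $CZ_\pm\sigma_{\hat h}|\hat q|^2$, where $Z_\pm$ are standardized errors. If $Z_0,Z_+,Z_-\le4$, then $\eta_N\le6\hat\eta$, and (a) follows from Lemma 5.6(b) for large $C_1$.

Let $R(h,q)=M_h(q)+\sigma_h|q|^2$. The same bounds give
$$|V_\pm(t)-(F(t)-S)|\le C(Z_\pm+T)\,R(\hat h,\hat q). \tag{13}$$
Let $(h_*,q_*)$ minimize $R$ subject to $h\in\mathcal H_N$ and $q(0)=1$. For $h\notin\mathcal H_N$ we have $R\ge1$, whereas $R(1,1)\le3$. So $R(h_*,q_*)\le3\Lambda(t,\eta_N)$.

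Put $z_h=\|\hat M_h-M_h\|/\sigma_h$. Projection onto the positive semidefinite cone does not increase the Frobenius distance to $M_h$. Hence $\|z_h\|_{L_{B/2}}\le C$ by Lemma 5.1 and (11).

Since $w_{t,2h}\ge w_{t,h}$, the polynomial $\tilde q(x)=q(2x)$ satisfies $M_{2h}(\tilde q)\ge M_h(q)$, and $|\tilde q|^2\le4^k|q|^2$. By the min–max principle, each ordered eigenvalue of $M_h/\sigma_h$ is multiplied by at least $2^{s-2k}>1$ when $h$ doubles. Let $a_h$ be the least eigenvalue of $M_h/\sigma_h$ in $[1,\infty)$. Then
$$\sum_h\frac1{a_h}\le\frac{k+1}{1-2^{2k-s}} .$$
Consequently $W:=(4+2\sum_hz_h^2/a_h)^{1/2}$ satisfies $\|W\|_{L_{B/2}}\le C$, whatever the number of bandwidths. By Lemma 5.7 and the choice of $(\hat h,\hat q)$,
$$R(\hat h,\hat q)\le W^2T\big\{\hat M_{\hat h}(\hat q)+\hat\eta\hat h^{-s}|\hat q|^2\big\}\le W^2T^2(1+z_{h_*})R(h_*,q_*).$$
Insert this in (13), and apply Hölder's inequality to the six random factors, each of which is bounded in $L_{B/2}$. ∎

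*Proof of Theorem 2.2.* If $N=0$, then $N_*\le C$ and $\varphi_{N_*}\ge1/N_*\ge c$, so the claim is trivial. Otherwise $N\ge cN_*$ and $\varphi_N\le C\varphi_{N_*}$.

Let $v=\mathrm P\{Y\le0\}\wedge\mathrm P\{Y>0\}$ and $\kappa=\sqrt{(v+1/N)/N}$. The analogue of (12) holds for $\hat\kappa/\kappa$. By Lemma 5.1, $\operatorname{var}\Phi(Y)\le C(v+\varrho)$ and $v\le2F(0)(1-F(0))+C\varrho$. Thus, for a standardized error $Z$,
$$|\mathrm{Med}_2[\Phi]-S|\le CZ(\kappa+\eta_N),\qquad\kappa+\eta_N\le C\varphi_N .$$
For large $C_2$, Lemma 5.8(a) now shows that $F(0)\in\tilde I$ with probability at least $1-5\cdot2^{-B}\ge1-\epsilon$. The moment bound follows from Lemma 5.8(b), (11) and (12), because $B/12\ge r$. ∎

*Proof of Proposition 2.1.* Let $\vartheta$ be the scale parameter. Condition (E1), and hence (5), holds with $b=1/(2\vartheta)$. As $f_\zeta$ is bounded, parts 1 and 2 of Lemma 5.1 hold with $1$ in place of $\varrho$. The preceding proof, with $\eta_N$ and $\kappa$ replaced by $N^{-1/2}$, gives honesty and $\mathrm E_F|\tilde I|\le C\Lambda(0,N_*^{-1/2})$.

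The function $e^{y/\vartheta}p_F(y)$ is nondecreasing. If $\nu$ is supported in $[-d,d]$, then $\nu*f_\zeta$ vanishes to the left of $-d$, so (5) gives
$$\int(\nu*f_\zeta)^2/p_F\le C\|\nu\|_{-\beta}^2/p_F(-d).$$
Lemmas 5.4, 5.5 and 5.6(a), for $t=0$, hold on $[-d,d]$ with the same proofs and with constants depending on $d$. Take $\nu,\nu'$ as in the proof of Theorem 2.1, with $\eta=(p_F(-d)/N_*)^{1/2}$.

For a small constant $a$, the distribution $G=F+a(\nu-\nu(\mathbb R)F)$ satisfies $G\ge F/2$, and hence $\chi^2(F,G)\le C/N_*$. The same holds for $\nu'$. By (9) and convexity,
$$\mathrm{Len}^*(F)\ge c(d)\Lambda(0,\eta)\ge c'(d)\,p_F(-d)^{1/2}\Lambda(0,N_*^{-1/2}).\qquad∎$$

### 5.4. Proof of Theorem 3.1

The lower bound follows by applying (9) to two points of the set defining $\ell_{5N_*}(F)$. For the upper bound we show that, at distances much larger than the uncertainty of the quantile, most points are easy to classify.

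Since $F(-1)\le S\le F(0)$, the distribution $F$ has an $S$-quantile $t_*\in[-1,0]$. Let $\mathcal Q$ be the set of points of $J_0$ that are $S$-quantiles of some $F+\nu$, $\nu\in\mathcal N(\eta)$. Put $\ell=2\operatorname{diam}\mathcal Q$. Moving the mass of $[t_*,t_*+x)$ to $t_*+x$, for small $x$, shows that $\ell>0$.

**Lemma 5.9.** *There is $\theta\in(0,1)$, depending only on $\beta$, such that for $\ell/2\le d\le3$ and $\lambda=(\ell/d)^\theta$,*
$$\mathrm{Leb}\{t\in J_0:\ |t-t_*|\le d,\ \Lambda(t,\eta)\ge\lambda|F(t)-S|\}\le C\lambda d .$$

*Proof.* Let $\alpha=(s\wedge1)/2$, $\theta=\alpha/(16(k+2))$ and $x=\ell/d$. We may assume that $x$ is below a small constant. Then $t_\pm:=t_*\pm\ell$ belong to $J_0\setminus\mathcal Q$, and
$$G(t_-)<S<G(t_+-)\qquad\text{for all }G=F+\nu,\ \nu\in\mathcal N(\eta). \tag{14}$$
Indeed, otherwise $t_-$ or $t_+$ would be an $S$-quantile of a measure on the segment joining $F$ to $G$.

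Write $\Delta(G)=G(t_+-)-S$ and $\Delta=\Delta(F)$. Let $E$ be the part of the set in the lemma that lies in $[t_+,\infty)$. We bound $\mathrm{Leb}(E)$. The part to the left of $t_-$ is treated symmetrically, and $2\ell\le2\lambda d$.

*Case 1: $\eta d^{-s}\le x^{\alpha/2}\Delta$.* For $j\ge0$ consider the interval
$$L_j=\{t\ge t_+:\ 2^j\Delta\le F(t)-S<2^{j+1}\Delta\},$$
and define $h_j$ by $2^s\eta h_j^{-s}=\lambda2^{j-1}\Delta$. Our choice of $\theta$ gives $h_j\le2^{-j/s}\lambda^2d\le1$. Taking $q=1$ in (1) shows that $\Lambda(t,\eta)\le F([t-h_j,t+h_j])+2^s\eta h_j^{-s}$. So each $t\in E\cap L_j$ satisfies $F([t-h_j,t+h_j])\ge\lambda2^{j-1}\Delta$.

The interior of $L_j$ has $F$-mass at most $2^j\Delta$. Set aside the points within $h_j$ of the ends of $L_j$, and apply Fubini's theorem to the others. This gives $\mathrm{Leb}(E\cap L_j)\le2h_j+4h_j/\lambda$. The sum over $j$ is at most $C\lambda d$.

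*Case 2: $\eta d^{-s}>x^{\alpha/2}\Delta$.* Put $m=2k+2$ and suppose that $\mathrm{Leb}(E)>2m\lambda d$. Then $E$ contains points $t_1,\dots,t_m$ at mutual distances at least $\lambda d$. We shall create atoms at these points and use them to hide a displacement of the quantile.

Averaging the measures from Lemma 5.6(a) gives $\nu_1\in\mathcal N(\eta)$ such that $G_1=F+\nu_1$ has mass at least $c\Lambda(t_i,\eta)$ at each $t_i$. By Lemma 5.6(b),
$$\Delta\vee\Delta(G_1)\le F(t_i)-S+C\Lambda(t_i,\eta)\le C\Lambda(t_i,\eta)/\lambda .$$
Let $G=F+a\nu_1$ with $a=\Delta/(2(\Delta\vee\Delta(G_1)))\le1/2$. Then $\Delta(G)\le2\Delta$ and $G(\{t_i\})\ge c\lambda\Delta$.

By (14), there is a measure $0\le\mu\le G$ on $(t_-,t_+)$ of mass $\Delta(G)$. Let $l_i\in\Pi_{m-1}$ be the Lagrange basis for the nodes $t_i$, and put
$$\nu_0=\Delta(G)\delta_{t_+}-\mu,\qquad\nu_2=\nu_0-\sum_i\Big(\int l_i\,d\nu_0\Big)\delta_{t_i}.$$
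On $[t_*-d,t_*+d]$ we have $|l_i'|\le C\lambda^{-m}/d$. Hence $|\int l_i\,d\nu_0|\le C\Delta x\lambda^{-m}\le c\lambda\Delta$ for small $x$, so that $G+\nu_2\ge0$.

The measure $\nu_2$ annihilates $\Pi_{2k+1}$. Lemma 5.3 on $[t_*-d,t_*+d]$ therefore gives
$$\|\nu_2\|_{-\beta}\le C\Delta d^sx^\alpha\lambda^{-m}\le C\eta x^{\alpha/2}\lambda^{-m}\le\eta/2 .$$
Thus $a\nu_1+\nu_2\in\mathcal N(\eta)$, while $\Delta(G+\nu_2)=0$. This contradicts (14). ∎

*Proof of the upper bound.* The distributions $\frac\tau2F+(1-\frac\tau2)\delta_x$, $x\to\infty$, show that $\ell_N(F)=\infty$ for $N\le\tau/2$. With $c$ small, this settles the case $N<C_4$.

Otherwise we analyze the right endpoint. By integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_a|\hat S(a)-\mathrm E\hat S(a)|\le\kappa_0$ with probability at least $1-2e^{-2B}$. Condition on the third subsample and suppose that this event holds. After the change of origin,
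$$\tau+\kappa_0\le S\le\tau+3\kappa_0 .$$
In particular, all $\tau$-quantiles of $F$ are at most $t_*$. Take $\eta=\eta_N$, $d_j=3(3/4)^j$ and $\lambda_j=(\ell/d_j)^\theta$.

Call $t$ *misclassified* if $\max_\pm|V_\pm(t)-(F(t)-S)|\ge|F(t)-S|$. Call a point $t\in J_0$ *$j$-regular* if $\ell<|t-t_*|\le d_j$ and $\Lambda(t,\eta)<\lambda_j|F(t)-S|$. By Lemma 5.8(b), such a point is misclassified with probability at most $(C\lambda_j)^r$, for any $1\le r\le B/12$. By Lemma 5.9, if $d_j\ge\ell/2$, the other points of $J_0$ within $d_j$ of $t_*$ have measure at most $C\lambda_jd_j$.

*The set $\mathcal Q$ is retained.* Let $\mathcal W$ consist of the points $t\in J_0$ with $t<\sup\mathcal Q$ and $V_-(t)>0$, together with those with $t>\inf\mathcal Q$ and $V_+(t)<0$. Lemma 5.8(a) gives $\mathrm P\{t\in\mathcal W\}\le3\cdot2^{-B}$. A $j$-regular point of $\mathcal W$ is misclassified, so for $j$-regular $t$,
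$$\mathrm P\{t\in\mathcal W\}\le\min\{3\cdot2^{-B},C\lambda_j^2\}\le C2^{-B/2}\lambda_j.$$
If $J_j$ contains $\mathcal Q$ and $J_{j+1}$ does not, then $d_j\ge\ell/2$, and $\mathcal W$ has measure at least $d_j/8$ within distance $d_j$ of $t_*$. By Fubini's theorem and Markov's inequality, this has probability at most $C2^{-B/2}\lambda_j$. The sum over all $j$ with $d_j\ge\ell/2$ is at most $C2^{-B/2}$.

*The procedure does not stop early.* If it stops at $J_j\ni t_*$, then at least half of the second or of the third part of $J_j$ is misclassified. When $\lambda_j$ is below a small constant, the misclassified $j$-regular points must then have measure at least $d_j/16$. This has probability at most $32(C\lambda_j)^{B/12}$, and the sum over such $j$ is at most $Ce^{-B/12}$.

Hence, with probability at least $1-Ce^{-B/12}$, the right endpoint lies in $[t_*,t_*+C\operatorname{diam}\mathcal Q]$.

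*Comparison with the modulus.* Let $t\in\mathcal Q$, with corresponding $\nu$. The measure $\bar G$ of Lemma 5.2 splits into a part on $(-\infty,t]$ of mass $\tau+O(N^{-1/2})$ and a part on $[t,\infty)$ of mass $1-\tau+O(N^{-1/2})$. Rescale these parts to have masses $\tau$ and $1-\tau$. The resulting distribution $G$ has $\tau$-quantile $t$, and $\chi^2(F,G)\le C/N$ by Lemma 5.2.

Since $N\ge cN_*$, the set $\mathcal Q$, which contains $t_*$, lies in the set defining $\ell_{cN_*}(F)$. The left endpoint is treated in the same way. Taking $C_3$ large completes the proof. ∎

### 5.5. Proof of Theorem 3.2

Constants may now depend on $\epsilon$.

*Upper bound.* Define
$$\Lambda^+(\eta)=\inf\Big\{\int((P-g)w)_{0,h}\,dF+\eta h^{-s}|P|:\ h\in\mathcal H,\ P\in\Pi_{2k},\ P\ge g\text{ on }[-1,1]\Big\}.$$
For $\gamma=1$, Lemma 5.5 gives $0\le P-g\le2(u(h\,\cdot)-g)$ on $[-1,1]$. Lemma 5.4 with $A=[-3,0]$ then yields $\nu\in\mathcal N(\eta_n)$ with $\nu(A)\ge c\Lambda^+(\eta_n)$. Thus $G_\nu(0)-F(0)\ge c\Lambda^+(\eta_n)-Cn^{-1/2}$.

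By (9) and convexity, every $G$ with $\chi^2(F,G)\le C/n$ gives $e^*(F)\ge c(G(0)-F(0))$. Using both $G_\nu$ and (10), we obtain
$$e^*(F)\ge c\big(n^{-1/2}+\Lambda^+(\eta_n)\big),\qquad\tfrac14\le F(0)\le\tfrac34. \tag{15}$$

Divide the whole sample into an odd number $B\asymp\ln\ln n$ of blocks of size $N=\lfloor n/B\rfloor$, and define $\hat\eta$ as before. For $h\in\mathcal H_N$ and admissible $P=\sum P_ix^i$ let
$$U_{h,P}=\mathrm{Med}\big[\Phi+D((g_1)_{0,h}-g_1)\big]+\sum_iP_i\,\mathrm{Med}[D(x^iw)_{0,h}]+C_5\big(N^{-1/2}+\hat\eta h^{-s}|P|\big),$$
and put $U=0\vee\inf_{h,P}U_{h,P}$.

Only $O(\ln n)$ standardized errors are involved. We can choose $B$ so that all of them are at most $4$ with probability at least $1-\epsilon$. On that event, if $C_5$ is large, $U_{h,P}\ge\int(g_1+Pw)_{0,h}\,dF\ge F(0)$ for all $h,P$. So $U$ is honest.

As in Lemma 5.8, restricting $h$ to $\mathcal H_N$ changes $\Lambda^+(\eta_N)$ by a factor at most $3$. Evaluating $U_{h,P}$ at the best deterministic pair gives $e(U,F)\le C(N^{-1/2}+\Lambda^+(\eta_N))$. If $\varrho\ge1/N$, then $\eta_N\le C\sqrt B\,\eta_n$. Otherwise the pair $h=1$, $P=1$ gives $\Lambda^+(\eta_N)\le C/N$. In both cases (15) yields $e(U,F)\le C\sqrt B\,e^*(F)$.

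*Lower bound.* We use the second moment method over a family of scales, as in adaptive testing [2, 18]. Fix an integer $L>2\beta$. Consider the scales $r_j=2^{-j}$ with $Lr_j\le1$ and $r_j^{-s}\le n^{1/4}$. Their number is $J\asymp\ln n$. With $A=c_1\sqrt{\ln J}$, put
$$a_j=An^{-1/2}r_j^{-s},\qquad\nu_j=a_j\sum_{i=0}^L(-1)^i\binom Li\delta_{(1-i)r_j}.$$
For large $n$ we have $\sum_j2^La_j\le1/4$. Let $F_0$ be the sum of the restrictions of the measures $|\nu_j|$ to $(-\infty,0]$, completed by atoms at $-1$ and $1$ to a distribution with $F_0(0)=1/2$. Then $F_j=F_0+\nu_j$ is a distribution, $F_j(0)=1/2-a_j$, and $F_j$ has no mass in $(0,r_j)$.

The function $\psi=(g_1+w)_{0,r_j}$ satisfies $\psi\ge g$ and $\int\psi\,dF_j=F_j(0)$. Under every distribution, the sample mean of $\Phi+D(\psi-g_1)$ is unbiased for the integral of $\psi$, with standard deviation at most $Cn^{-1/2}r_j^{-s}$. Adding $\epsilon^{-1/2}$ times this bound gives an honest upper bound. Hence
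$$e^*(F_j)\le Ca_j/A. \tag{16}$$

Since $|\hat\nu_j(\omega)|\le Ca_j(1\wedge r_j|\omega|)^L$, the inner products in $H^{-\beta}$ satisfy $|\langle\nu_i,\nu_j\rangle|\le CA^2n^{-1}2^{-s|i-j|}$. By Lemma 5.1, applied to linear combinations of the $\nu_j$, the Gram matrix
$$\Gamma_{ij}=n\int\frac{(\nu_i*f_\zeta)(\nu_j*f_\zeta)}{p_{F_0}}$$
has operator norm at most $CA^2$. In particular, $\sum_{i,j}|\Gamma_{ij}|\le CA^2J^{3/2}$. The likelihood ratio of $J^{-1}\sum_j\mathrm P_{F_j}$ with respect to $\mathrm P_{F_0}$ therefore has second moment
$$J^{-2}\sum_{i,j}(1+\Gamma_{ij}/n)^n\le1+CA^2e^{CA^2}J^{-1/2}\le2,$$
provided that $c_1$ is small and $n$ is large.

An honest $U$ satisfies $\mathrm P_{F_0}\{U<1/2\}\le\epsilon$. So $\mathrm P_{F_j}\{U<1/2\}\le\sqrt{2\epsilon}<1/2$ for some $j$. For this $j$, (16) gives $e(U,F_j)\ge a_j/2\ge cA\,e^*(F_j)$, and $A\asymp\sqrt{\ln\ln n}$. ∎
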